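# Sigmoid Sampling: Which Samplers Can Replace the Uniform One in Nash Learning from Human Feedback?

Claude

*Autonomous unpublished manuscript*

## Abstract

Extragradient preference optimization (EGPO) finds the regularized Nash equilibrium of a preference game by gradient steps on an identity preference optimization (IPO) loss. Its theory draws response pairs uniformly from the whole response space, while its language model experiments draw them from the current policy at temperature 2. The sampler does not change the equilibrium, so we ask which samplers preserve convergence to it. For tabular policies with at least seven responses, we answer this completely among smooth, full-support samplers of independent pairs. Convergence holds on every game if and only if each response is drawn with probability proportional to the sigmoid of its logit minus a fixed threshold. Uniform and on-policy sampling are the two limits of this family. Tempering lies outside it: at every finite temperature other than 1, and every regularization coefficient below $3/8$, some equilibrium is unstable for all learning rates. Finally, with a finite threshold, single-sample gradient descent approximates the equilibrium using a number of comparisons that does not depend on the size of the response space.

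## 1 Introduction

Reinforcement learning from human feedback usually summarizes pairwise comparisons by a scalar reward. Nash learning from human feedback (NLHF, Munos et al., 2024) drops this step. It treats the preference probabilities as the payoffs of a constant-sum game and seeks the KL-regularized equilibrium, which exists even when preferences are cyclic.

Zhou, Fazel and Du (2025) proposed EGPO for this problem and proved last-iterate linear convergence. They implement it through a generalized IPO loss that involves two distributions. An *opponent* supplies the response against which comparisons are made, and a *sampler* supplies the two responses whose logits are updated. Their theorem requires a uniform sampler. Since a uniformly random string is almost never useful, their experiments aim to be uniform on the meaningful responses only, and approximate this by tempering the current policy.

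A replacement for the uniform sampler should have two properties. The first is ***convergence on every game***. This may look automatic: every full-support sampler gives the same fixed point, and for a frozen opponent the loss is a convex quadratic in the logits. The second is ***independence of the size of the response space***: implausible responses should not consume the comparison budget. We show that the first property leaves only one free parameter, and that this parameter can be chosen to obtain the second.

### 1.1 Our contributions

- **A classification of samplers.** EGPO converges on every game exactly when the sampling probabilities are proportional to $1/(a+\kappa e^{-\theta_y})$, where $\theta_y$ is the logit of response $y$ and $a,\kappa\ge0$ are constants (Theorem 1). For every other sampler, the gradient flow of some game has an unstable equilibrium or a periodic orbit.
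- **Failure of tempering.** Every finite temperature other than 1 can destabilize the equilibrium at all learning rates (Theorem 2). This includes the temperature $2$ and regularization coefficient $0.1$ used by Zhou et al.
- **A guarantee free of the number of responses.** If the equilibrium puts little mass on responses of reference probability below $\kappa$, sigmoid sampling needs a number of comparisons nearly linear in $1/\kappa$ (Theorem 3). The algorithm uses no batches, clipping, projection or inner loop.

### 1.2 Paper overview

Section 3 defines EGPO with a general sampler. Section 4 states and discusses the three theorems. All proofs are in the appendices.

| Sampler | Exact updates | Dependence of sample size on the number $n$ of responses |
|---|---|---|
| Uniform (Zhou et al., 2025) | Converge for all $\beta>0$ | $\Omega(n)$ (Section 4.2.1) |
| Temperature $\tau\ne1$ (this work) | Can be unstable for each $\beta<3/8$ | N/A |
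| Any non-sigmoid sampler (this work) | No guarantee on some game | N/A |
| **Sigmoid, finite threshold (this work)** | **Converge for all $\beta>0$** | **None, given $\kappa$** |

Table 1: Samplers for the generalized IPO loss. Here $\beta$ is the regularization coefficient.

## 2 Related works

**Gradient methods for NLHF.** IPO is due to Azar et al. (2024), and Calandriello et al. (2024) related its on-policy version to self-play. Zhou et al. (2025), building on Cen et al. (2021), analyze the uniform sampler, which S. Chen et al. (2025) also use. Tiapkin et al. (2025) point out that this sampler is impractical. They prove convergence of on-policy sampling under a lower bound on $\beta$, and remove that bound with a proximal outer loop. Their dependence on the accuracy is better than that of our Theorem 3, but their tabular guarantees involve the smallest reference probability. Nan et al. (2026) obtain sample-efficient exploration using optimization oracles over a policy class. Our focus is the range of samplers between uniform and on-policy, and the converse question of which ones must fail.

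**Samplers in preference optimization.** Shi et al. (2025) design samplers that accelerate online DPO under Bradley–Terry preferences. Y. Chen et al. (2026) show that iterated exact minimization of the IPO loss can oscillate. In their model the sampler is also the opponent, so it moves the solution. Here the solution is fixed, and the failures persist at infinitesimal step sizes.

**Game dynamics and potentials.** Mertikopoulos and Sandholm (2018) show that game dynamics generated by a Hessian metric have a Bregman Lyapunov function. Our sufficiency proof follows that principle once the metric is identified. Our potential contains the exponentials $e^{-\theta_y}$, which Lattimore (2026) uses, together with conservation of the logit sum, for policy gradient in bandits. A ratio of the form $\pi/(\pi+\lambda)$ also occurs in implicit exploration (Kocák et al., 2014). We construct periodic orbits by classical averaging at a $1{:}2$ resonance (Sanders et al., 2007).

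## 3 Preliminaries

**Notations.** There is one prompt and a set $\mathcal Y$ of $n$ responses. Products, quotients, logarithms and exponentials of vectors are entrywise. Let $\mathbf 1$ be the all-ones vector, $E=\mathbf 1^\perp$, and $\Pi$ the orthogonal projection onto $E$. For a positive vector $w$, define
$$L_w=\operatorname{diag}(w)-\frac{ww^\top}{\langle\mathbf 1,w\rangle}.$$

**Policies.** Write $\pi_\theta=e^\theta/Z(\theta)$ with $Z(\theta)=\sum_ye^{\theta_y}$. The reference policy $\pi_{\sf ref}$ has full support, and $\theta_{\sf ref}=\log\pi_{\sf ref}$. Each full-support policy has exactly one logit vector in the hyperplane $\Theta=\theta_{\sf ref}+E$, and we always use that vector. IPO gradients lie in $E$, so training never leaves $\Theta$.

### 3.1 Nash learning from human feedback

A *game* is a pair $(\mathcal P,\beta)$ with $\mathcal P\in[0,1]^{n\times n}$, $\mathcal P+\mathcal P^\top=\mathbf 1\mathbf 1^\top$ and $\beta>0$. Put
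$$g(\theta,\mu)=\mathcal P\mu-\beta(\theta-\theta_{\sf ref}),\qquad g(\theta)=g(\theta,\pi_\theta).$$
The regularized equilibrium, or quantal response equilibrium (QRE), is the policy $\pi^\star=\pi_{\theta^\star}$ with $\Pi g(\theta^\star)=0$. It exists by Brouwer's theorem. Since $v^\top\mathcal Pv=0$ for $v\in E$,
$$\langle\pi_\theta-\pi^\star,g(\theta)\rangle=-\beta\langle\pi_\theta-\pi^\star,\theta-\theta^\star\rangle.\tag{1}$$
The right side is negative for $\theta\ne\theta^\star$, so the QRE is unique.

### 3.2 EGPO with a general sampler

A *sampler* is a $C^2$ map $w:\Theta\to(0,\infty)^n$. It may depend on $\pi_{\sf ref}$, but not on the game. With $W=\sum_yw_y$, two responses are drawn independently from $q=w/W$. The generalized IPO loss of Zhou et al. is
$$\mathcal L(\theta;q,\mu)=\mathbb E_{y,y'\sim q}\left[\left(\log\frac{\pi_\theta(y)\pi_{\sf ref}(y')}{\pi_\theta(y')\pi_{\sf ref}(y)}-\frac{(\mathcal P\mu)_y-(\mathcal P\mu)_{y'}}\beta\right)^2\right].$$
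With $q$ and $\mu$ held fixed, its gradient is $-\frac4{\beta W}L_wg(\theta,\mu)$. Using the optimizer learning rate $\eta\beta W/4$, EGPO becomes
$$\begin{aligned}\theta^{(t+1/2)}&=\theta^{(t)}+\eta L_{w(\theta^{(t)})}\,g(\theta^{(t)},\pi^{(t)}),\\ \theta^{(t+1)}&=\theta^{(t)}+\eta L_{w(\theta^{(t)})}\,g(\theta^{(t)},\pi^{(t+1/2)}).\end{aligned}\tag{2}$$
The choice $w\equiv\mathbf 1$ is the original algorithm. Since $w$ is unnormalized, policy-dependent learning rates are included. The limit $\eta\to0$ is the flow
$$\dot\theta=F(\theta):=L_{w(\theta)}\,g(\theta).\tag{3}$$
For every sampler, its only rest point is $\theta^\star$.

## 4 Algorithms

### 4.1 Sigmoid samplers

We call $w$ a *sigmoid sampler* if there are constants $a,\kappa\ge0$, not both zero, and a positive scalar function $\gamma$ such that
$$w_y(\theta)=\frac{\gamma(\theta)}{a+\kappa e^{-\theta_y}}\qquad\text{for all }\theta\in\Theta,\ y\in\mathcal Y.\tag{4}$$
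The case $\kappa=0$ is uniform and the case $a=0$ is on-policy. Otherwise we may take $a=1$, and then
$$q_y\ \propto\ \operatorname{sigmoid}(\theta_y-\log\kappa)=\frac{\pi_\theta(y)}{\pi_\theta(y)+\lambda},\qquad\lambda=\frac\kappa{Z(\theta)}.$$
This distribution is nearly uniform on responses with probability well above $\lambda$, and nearly proportional to the policy on responses well below $\lambda$. To sample it, draw $y\sim\pi_\theta$ and accept with probability $\lambda/(\pi_\theta(y)+\lambda)$.

#### 4.1.1 Theoretical guarantees

**Theorem 1.** *Let $n\ge7$, and fix $\pi_{\sf ref}$ and a sampler $w$. The following are equivalent.*

*(a) For every game and every $\theta^{(0)}\in\Theta$, there are $C,c,\eta_0>0$ with $c\eta_0<1$ such that the iterates (2) satisfy*
$$\mathsf{KL}(\pi^\star\|\pi^{(T)})\le C(1-c\eta)^T\qquad\text{for all }0<\eta\le\eta_0,\ T\ge0.$$

*(b) For every game, every solution of (3) converges to $\theta^\star$.*

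*(c) $w$ is a sigmoid sampler.*

*The implications (c) $\Rightarrow$ (a) $\Rightarrow$ (b) hold for all $n\ge2$.*

The counterexamples behind Theorem 1 may have small $\beta$, and they concern small learning rates. For tempering, neither restriction is needed.

**Theorem 2.** *Let $\tau\in(0,\infty)\setminus\{1\}$, $w(\theta)=\pi_\theta^{1/\tau}$, and $0<\beta<3/8$. There are $n$, $\pi_{\sf ref}$ and $\mathcal P$ such that, for every $\eta>0$, the Jacobian of the map $\theta^{(t)}\mapsto\theta^{(t+1)}$ at $\theta^\star$ has an eigenvalue of modulus greater than $1$.*

The proofs are in Appendices B.1 and B.2.

#### 4.1.2 Remarks

**From the optimization perspective.** In policy space the flow is $\dot\pi=L_\pi L_wg$. If $L_\pi L_w$ is not symmetric, cyclic preferences can make the flow expand volume near the QRE. Symmetry forces $1/w$ to be an affine function of $1/\pi$ at each policy. A second, nonlinear obstruction then determines how the two coefficients may vary with the policy.

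The second obstruction matters. The sampler $w=\pi/(\pi+\lambda)$ with *constant* $\lambda>0$ passes the symmetry test, yet our proof gives a game on which its flow has a periodic orbit. The threshold must be constant on the scale of logits.

**In the context of NLHF.**

- Theorem 1 excludes every fixed nonuniform sampler and every proper geometric mixture of $\pi_\theta$ and $\pi_{\sf ref}$. It also excludes every proper arithmetic mixture of $\pi_\theta$ and the uniform distribution, although both of its components converge.
- The game in Theorem 2 is rock–paper–scissors between three groups of interchangeable responses. Tempering reacts to how many responses share a group's probability, and unequal group sizes cause the instability.
- Theorem 2 is a worst-case statement about tempering whole responses. The experiments of Zhou et al. use token-level tempering with top-$k$ truncation in a neural network, and the theorem does not contradict their measurements.

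### 4.2 Single-sample implementation

Take $w_y=1/(1+\kappa e^{-\theta_y})$ and $\theta^{(0)}=\theta_{\sf ref}$. At step $t$, draw $y,y'\sim q^{(t)}$ and $y''\sim\pi^{(t)}$ independently. Query two binary preferences $I(y,y'')$ and $I(y',y'')$, with conditional means $\mathcal P_{y,y''}$ and $\mathcal P_{y',y''}$. Put $r_t=I(y,y'')-I(y',y'')$ and $D^{(t)}=\beta(\theta^{(t)}-\theta_{\sf ref})$. One stochastic gradient step on the IPO loss is
$$\theta^{(t+1)}=\theta^{(t)}+z_t(e_y-e_{y'}),\qquad z_t=\frac{\eta W_t}2\left(r_t-D^{(t)}_y+D^{(t)}_{y'}\right).\tag{5}$$
The expected increment is $\eta F(\theta^{(t)})$. No extrapolation step is used.

**Theorem 3.** *Let $\beta,\varepsilon,\kappa\in(0,1]$, and suppose that*
$$\pi^\star\big(\{y:\pi_{\sf ref}(y)<\kappa\}\big)\le\beta\varepsilon/4.$$
*There are $\eta$ and $T=\widetilde O(\kappa^{-1}\beta^{-3}\varepsilon^{-9/2})$, depending only on $\beta,\varepsilon,\kappa$, such that the following holds. If $\hat t$ is an independent uniform index in $\{0,\dots,T-1\}$, the iterates (5) satisfy*
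$$\mathbb P\big[\mathsf{KL}(\pi^{(\hat t)}\|\pi^\star)\le24\varepsilon\big]\ge3/4.$$
*Here $\widetilde O$ hides only an absolute constant and powers of $\log(e/(\kappa\beta\varepsilon))$.*

The proof, with explicit parameters, is in Appendix B.3.

#### 4.2.1 Remarks

Neither $n$ nor $\min_y\pi_{\sf ref}(y)$ enters the bound, even logarithmically. The reference policy may put substantial mass below the threshold. The output is a single checkpoint, so no mixture of models has to be stored.

Uniform sampling has no such guarantee. Let responses 1 and 2 share almost all of the reference mass equally. Let 1 always beat 2, and let all other comparisons be ties. When the remaining mass is small enough, the hypothesis of Theorem 3 holds with $\kappa=1/4$, and $\log(\pi_1^\star/\pi_2^\star)$ is close to $1/(2\beta)$. With probability at least $1-4T/n$, uniform sampling touches neither logit in $T$ steps. It therefore needs $\Omega(n)$ comparisons.

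## 5 Conclusion

The sampler in the generalized IPO loss leaves the equilibrium unchanged but decides whether training reaches it. Sigmoid samplers are the only ones that work on every game. They also give a precise form to the idea of sampling uniformly among meaningful responses.

Our results have three limitations. First, they are theoretical and concern tabular policies. Second, the classification does not cover correlated pairs, samplers without full support, or samplers that depend on $\beta$. Third, the constants in Theorem 1(a) depend on the instance, while the explicit bound of Theorem 3 is for a random checkpoint and its exponents are not optimized.

## A Technical lemmas

**Lemma 1.** *For $w>0$, we have $L_w\mathbf 1=0$, and $L_w$ is positive definite on $E$ with inverse $v\mapsto\Pi(v/w)$. Moreover, $L_w$ and $L_{w'}$ commute if and only if $\Pi(1/w)$ and $\Pi(1/w')$ are linearly dependent.*

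*Proof.* We have $v^\top L_wv=W\operatorname{Var}_q(v)$, and $L_w(v/w)=v$ for $v\in E$. This gives the first claims. Let $u=1/w$ and $u'=1/w'$. Since $\Pi=I-\mathbf 1\mathbf 1^\top/n$,
$$\Pi\operatorname{diag}(u)\Pi\operatorname{diag}(u')\Pi=\Pi\operatorname{diag}(uu')\Pi-\tfrac1n(\Pi u)(\Pi u')^\top.$$
The two inverses commute exactly when this matrix is symmetric, that is, when $\Pi u$ and $\Pi u'$ are dependent. ∎

**Lemma 2.** *Let $w=1/(a+\kappa e^{-\theta})$. For a distribution $p$, define*
$$V_p(\theta)=a\,\mathsf{KL}(p\|\pi_\theta)+\kappa\sum_yp_ye^{-\theta_y}.$$
*Then $L_w\nabla V_p(\theta)=\pi_\theta-p$.*

*Proof.* Since $\pi_\theta e^{-\theta}=\mathbf 1/Z$,
$$\nabla V_p=a(\pi_\theta-p)-\kappa pe^{-\theta}=\frac{\pi_\theta-p}w-\frac\kappa Z\mathbf 1.$$
Now apply Lemma 1. ∎

Below, $\operatorname{avg}$ denotes the average over $t\in[0,2\pi]$.

**Lemma 3.** *Let $d\ge4$. Near $0\in\mathbb R^d$, let $\mathcal M$ be a $C^2$ field of symmetric matrices with $\mathcal M(0)=I$. Let $r$ be a $C^2$ vector field with $r(0)=0$ and $Dr(0)=B\succ0$. Put $\Gamma(x;u,v)=u^\top D\mathcal M(0)[x]v$. For a phase $\psi$, define*
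$$X_1=e_1\cos t+e_2\sin t,\qquad X_2=e_3\cos(2t+\psi)+e_4\sin(2t+\psi),$$
$$\alpha_1=\operatorname{avg}\big[\Gamma(X_2;\dot X_1,X_1)+\Gamma(X_1;\dot X_2,X_1)\big],\qquad\alpha_2=\operatorname{avg}\Gamma(X_1;\dot X_1,X_2).$$
*Suppose $\alpha_1\alpha_2>0$. Then, for any neighborhood of $0$, there are a skew-symmetric $A$, a vector $c$ and $b>0$ such that*
$$\mathcal M(x)\dot x=Ax+c-b\,r(x)$$
*has a nonconstant periodic solution in that neighborhood.*

*Proof.* Let $J_1=e_2e_1^\top-e_1e_2^\top$, $J_2=e_4e_3^\top-e_3e_4^\top$ and $A_0=J_1+2J_2$. Substitute
$$x=\epsilon\xi,\qquad A=A_0+\epsilon(\delta_1J_1+\delta_2J_2),\qquad b=\epsilon\hat b,\qquad c=\epsilon^2\sum_{j\ge5}\hat c_je_j.$$
The equation becomes $\dot\xi=A_0\xi+\epsilon f$, where $f$ is $C^1$ in all variables, including at $\epsilon=0$. At $\epsilon=0$,
$$f=(\delta_1J_1+\delta_2J_2)\xi+\sum_{j\ge5}\hat c_je_j-\hat bB\xi-D\mathcal M(0)[\xi]A_0\xi.$$

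Start from $\xi(0)=X_1(0)+\rho X_2(0)$. The functions $X_1,X_2,J_1X_1,J_2X_2,e_5,\dots,e_d$ form an orthonormal frame of $2\pi$-periodic solutions of $\dot\zeta=A_0\zeta$. Each satisfies $\frac d{dt}\langle\zeta,\xi\rangle=\epsilon\langle\zeta,f\rangle$. Hence $\xi$ is periodic if the $d$ averages $\operatorname{avg}\langle\zeta,f\rangle$ vanish. These averages are $C^1$ functions of $\epsilon$ and of the $d$ unknowns $(\rho,\hat b,\delta_1,\delta_2,\hat c)$.

At $\epsilon=0$ we have $\xi=X_1+\rho X_2$. A product of three harmonics with frequencies in $\{1,2\}$ has zero average unless the frequencies are $1,1,2$. Put $B_i=\operatorname{avg}X_i^\top BX_i>0$. The $d$ equations then read
$$\hat bB_1+\rho\alpha_1=0,\qquad\hat b\rho B_2+\alpha_2=0,\qquad\delta_1=h_3,\qquad\rho\delta_2=h_4,\qquad\hat c_j=h_j\quad(j\ge5),$$
where each $h_j$ depends only on $(\rho,\hat b)$. They have a solution with
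$$\hat b=\sqrt{\frac{\alpha_1\alpha_2}{B_1B_2}}>0,\qquad\rho=-\frac{\hat bB_1}{\alpha_1}\ne0.$$
The Jacobian in the unknowns is block triangular. Its first block has determinant $B_2(\rho\alpha_1-\hat bB_1)=-2\hat bB_1B_2\ne0$, and its remaining diagonal entries are $1,\rho,1,\dots,1$. The implicit function theorem continues the solution to small $\epsilon>0$. The resulting orbit is nonconstant, has size $O(\epsilon)$, and has $b>0$. ∎

## B Proofs

### B.1 Classification of samplers (Theorem 1)

#### B.1.1 From (c) to (a)

Let $V=V_{\pi^\star}-V_{\pi^\star}(\theta^\star)$. By Lemma 2, its gradient along $E$ vanishes at $\theta^\star$. Its Hessian $aL_{\pi_\theta}+\kappa\operatorname{diag}(\pi^\star e^{-\theta})$ is positive definite on $E$. Hence $\mathcal K=\{\theta\in\Theta:V(\theta)\le V(\theta^{(0)})\}$ is compact and convex.

Write $x=\theta-\theta^\star$. By compactness, there are positive constants such that, on $\mathcal K$,
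$$c_1\|x\|^2\le V\le C_1\|x\|^2,\qquad\|F\|\le C_2\|x\|,$$
$$\langle\nabla V,F\rangle\overset{\rm(i)}=-\gamma(\theta)\beta\langle\pi_\theta-\pi^\star,x\rangle\overset{\rm(ii)}\le-c_2\|x\|^2.$$
Here (i) is by Lemma 2 and (1); (ii) holds because $\pi_\theta=\nabla\log Z$ and the Hessian $L_{\pi_\theta}$ of $\log Z$ is positive definite on $E$.

One step of (2) from $\theta\in\mathcal K$ gives
$$\theta^+=\theta+\eta F+\eta L_w\mathcal P(\pi_{\theta+\eta F}-\pi_\theta)=\theta+\eta F+O(\eta^2\|x\|).\tag{6}$$
The Hessian of $V$ is bounded on the unit neighborhood of $\mathcal K$. So, for all small enough $\eta$,
$$V(\theta^+)\le V(\theta)-c_2\eta\|x\|^2+C_3\eta^2\|x\|^2\le\Big(1-\frac{c_2\eta}{2C_1}\Big)V(\theta).$$
The iterates therefore stay in $\mathcal K$. Since $\mathsf{KL}(\pi^\star\|\pi_\theta)\le\|x\|^2\le V/c_1$, statement (a) follows.

#### B.1.2 From (a) to (b)

For every $\eta\le\eta_0$, the iterates stay in the compact set $\{\theta\in\Theta:\mathsf{KL}(\pi^\star\|\pi_\theta)\le C\}$. On this set $F$ is Lipschitz and (6) holds. By convergence of Euler's method, the solution of (3) exists for all time and is the limit of $\theta^{(\lfloor t/\eta\rfloor)}$ as $\eta\to0$. Thus $\mathsf{KL}(\pi^\star\|\pi_{\theta(t)})\le Ce^{-ct}$.

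#### B.1.3 From (b) to (c)

All operators in this subsection act on $E$, whose dimension is $d=n-1\ge6$. Put
$$G=L_\pi^{-1},\qquad\mathcal M=L_w^{-1}G.$$
Since $\dot\pi=L_\pi\dot\theta$, the flow is $\mathcal M(\pi)\dot\pi=\Pi g$.

**Step 1: equations that come from games.** Fix a full-support policy $\bar\pi$, a skew-symmetric operator $A$ on $E$, a vector $c\in E$ and $b>0$. Extend $A$ by $A\mathbf 1=0$, and set
$$v=c-A\bar\pi+b\,\Pi\log(\bar\pi/\pi_{\sf ref}),\qquad\mathcal P=\tfrac12\mathbf 1\mathbf 1^\top+s(A+v\mathbf 1^\top-\mathbf 1v^\top),\qquad\beta=sb.$$
For small $s>0$ this is a game, and $\Pi\mathcal P\pi=s(A\pi+v)$. After rescaling time by $s$, its flow is
$$\mathcal M(\pi)\dot\pi=A(\pi-\bar\pi)+c-b\,\Pi\log(\pi/\bar\pi).\tag{7}$$
By (b), every solution of every equation of the form (7) converges to its unique rest point.

**Step 2: $\mathcal M$ is symmetric.** Suppose $N=\mathcal M(\bar\pi)^{-1}$ is not symmetric. Take $A=N^\top-N$ and $c=0$, so that $\bar\pi$ is the rest point. The divergence of the vector field at $\bar\pi$ is
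$$\operatorname{tr}\big(N(A-bG)\big)=\tfrac12\|N-N^\top\|_F^2-b\operatorname{tr}(NG),$$
which is positive for small $b$.

Choose a closed ball around $\bar\pi$ on which the divergence is positive. Let $\mathcal N$ be the compact set of points whose forward orbits stay in this ball. The time-one map sends $\mathcal N$ into itself. By Liouville's formula, its Jacobian determinant on $\mathcal N$ is bounded below by a constant greater than $1$. So $\mathcal N$ has measure zero.

Every orbit converging to $\bar\pi$ lies in $\mathcal N$ at some integer time. The initial points of such orbits therefore form a null set, which contradicts (b).

Thus $L_w$ and $L_\pi$ commute. By Lemma 1, at each nonuniform policy there are unique real numbers $a,\lambda$, not both zero, with
$$1/w=a\mathbf 1+\lambda/\pi=a\mathbf 1+\kappa e^{-\theta},\qquad\kappa:=\lambda Z.$$
They are $C^2$ functions of the policy, and at this stage they may have either sign.

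Multiplying $w$ by a positive scalar function changes only the speed along orbits. On nonuniform policies we may therefore assume $a^2+\kappa^2=1$, and (7) still has no nonconstant periodic solutions there. Locally, write $(a,\kappa)=(\cos\varphi,\sin\varphi)$. It remains to show that $\varphi$ is constant.

**Step 3: two Hessians.** We have
$$\mathcal M=aG+\lambda G^2=aG+\kappa K,\qquad K:=G^2/Z.$$
The operator $G$ is the Hessian of $\sum_y\pi_y\log\pi_y$ along $E$. Since $\sum_y\theta_y$ is constant on $\Theta$, the function $1/Z$ is a constant multiple of $\prod_y\pi_y^{1/n}$. Differentiating twice in $\pi$ along $v\in E$ gives
$$D^2(-n/Z)[v,v]=\frac1Z\left[\sum_y\frac{v_y^2}{\pi_y^2}-\frac1n\Big(\sum_y\frac{v_y}{\pi_y}\Big)^2\right]=\frac{\|Gv\|^2}Z.$$
So $K$ is also a Hessian. It follows that $\Gamma(x;u,v):=\langle u,D\mathcal M[x]v\rangle$ has the form
$$\Gamma(x;u,v)=\mathcal S(x,u,v)+D\varphi[x]\,\langle u,(aK-\kappa G)v\rangle,\tag{8}$$
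where $\mathcal S$ is symmetric in all three arguments.

**Step 4: $\Gamma$ in an eigenbasis.** Fix a policy $\pi=\bar\pi$ with distinct entries. The equation $\sum_y\pi_y/(\pi_y-\mu)=0$ has one root in each of the $d$ gaps between the sorted entries. Call these roots $\mu_1,\dots,\mu_d$, in any order, and put $v_i=\pi/(\pi-\mu_i\mathbf 1)\in E$. Direct substitution gives
$$Gv_i=\frac{v_i}{\mu_i},\qquad\frac{v_iv_j}\pi=\frac{v_i-v_j}{\mu_i-\mu_j}\quad(i\ne j).$$
The $v_i$ are thus an orthogonal eigenbasis of $G$, $K$ and $\mathcal M$. Each $a+\lambda/\mu_i$ is positive, being an eigenvalue of $L_w^{-1}$. Choose $\nu_i>0$ so that $u_i=\nu_iv_i$ satisfies $\langle u_i,\mathcal Mu_i\rangle=1$. Then $\langle u_i,Gu_i\rangle=1/(a+\lambda/\mu_i)$.

Differentiate $\mathcal M=aG+\lambda G^2$, using $\langle u,DG[x]v\rangle=-\sum_yx_yu_yv_y/\pi_y^2$. For $i\ne j$, the derivatives of $a$ and $\lambda$ drop out by orthogonality, leaving
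$$\Gamma(x;v_i,v_j)=-\Big(a+\frac\lambda{\mu_i}+\frac\lambda{\mu_j}\Big)\frac{\langle x,G(v_i-v_j)\rangle}{\mu_i-\mu_j}.\tag{9}$$
Define
$$\sigma_j(m)=-\nu_j\frac{am+\lambda+\lambda m/\mu_j}{(m-\mu_j)(am+\lambda)},\qquad\varphi_j=D\varphi[u_j],$$
$$\chi_i=\langle u_i,(aK-\kappa G)u_i\rangle=\frac{a-\kappa Z\mu_i}{\kappa+aZ\mu_i}.$$
The $\chi_i$ are distinct, because the last expression is a Möbius function of $\mu_i$ with determinant $-Z$. For distinct $i,j,l$,
$$\Gamma(u_l;u_i,u_j)=0,\qquad\Gamma(u_i;u_i,u_j)=\sigma_j(\mu_i),\qquad\Gamma(u_j;u_i,u_i)=\sigma_j(\mu_i)+\varphi_j\chi_i.\tag{10}$$
The first two identities are by (9). The third is by the second and (8).

**Step 5: the resonance condition.** Write policies near $\bar\pi$ as $\bar\pi+\sum_ix_iu_i$, and take the inner product of (7) with each $u_i$. This puts (7) in the form of Lemma 3, with arbitrary skew-symmetric $A$, arbitrary $c$, and $B=\operatorname{diag}(\langle u_i,Gu_i\rangle)$.

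For $j\in\{3,4\}$, let $s_j=\sigma_j(\mu_1)-\sigma_j(\mu_2)$. Let $\chi=\chi_1-\chi_2\ne0$. By (10),
$$\begin{aligned}\Gamma(X_1;\dot X_1,u_j)&=-\tfrac12s_j\sin2t,\\ \Gamma(u_j;\dot X_1,X_1)&=-\tfrac12(s_j+\chi\varphi_j)\sin2t,\\ \Gamma(X_1;u_j,X_1)&=\text{constant}+\tfrac12s_j\cos2t.\end{aligned}$$
Put $\mathbf s=(s_3,s_4)$, $\boldsymbol\varphi=(\varphi_3,\varphi_4)$ and $\omega=(-\sin\psi,\cos\psi)$. In coordinates $3$ and $4$, we have $\operatorname{avg}(X_2\sin2t)=\omega/2$ and $\operatorname{avg}(\dot X_2\cos2t)=\omega$. Therefore
$$\alpha_1=\tfrac14\langle\mathbf s-\chi\boldsymbol\varphi,\omega\rangle,\qquad\alpha_2=-\tfrac14\langle\mathbf s,\omega\rangle.$$
If $\mathbf s$ and $\boldsymbol\varphi$ were linearly independent, some unit vector $\omega$ would make both numbers positive. Lemma 3 would then give a periodic orbit, which is impossible. Hence $\varphi_3s_4=\varphi_4s_3$.

**Step 6: $\varphi$ is constant.** The ordering of the roots was arbitrary. So for any $j\ne l$, Step 5 shows that $\varphi_j\sigma_l(m)-\varphi_l\sigma_j(m)$ takes a common value $C_0$ at all $m=\mu_i$ with $i\notin\{j,l\}$. The expression
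$$(m-\mu_j)(m-\mu_l)(am+\lambda)\big(\varphi_j\sigma_l(m)-\varphi_l\sigma_j(m)-C_0\big)$$
is a polynomial of degree at most $3$ with $d-2\ge4$ distinct roots, so it vanishes identically. Its value at $m=\mu_l$ gives
$$\varphi_j\nu_l(\mu_l-\mu_j)(a\mu_l+2\lambda)=0.$$
At most one index $l$ has $a\mu_l+2\lambda=0$. Choosing any other $l\ne j$ gives $\varphi_j=0$.

Thus $D\varphi=0$ at every policy with distinct entries, and by continuity at every nonuniform policy. The nonuniform policies form a connected set, so $(a,\kappa)$ is constant on it.

Finally, $\theta_y$ takes every real value on this set, and $a+\kappa e^{-\theta_y}>0$ throughout. This forces $a,\kappa\ge0$. Undoing the normalization gives (4), which extends to the uniform policy by continuity. ∎

### B.2 Instability of tempering (Theorem 2)

**The game.** Let $\alpha=1/\tau$. Choose $\zeta\in(0,1/2)$ so that $\nu:=\frac38-\frac34\zeta>\beta$. For a large integer $N$, split the responses into three groups of sizes
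$$(N_1,N_2,N_3)=\begin{cases}(1,N^2,N)&\text{if }\alpha<1,\\(1,N,N^2)&\text{if }\alpha>1.\end{cases}$$
For $y$ in group $k$ and $y'$ in group $l$, set $\mathcal P_{y,y'}=\frac12+A_{kl}$, where
$$A=\frac12\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix}.$$
Let $\pi^\star$ be uniform within groups, with group masses $m=(\frac12,\zeta,\frac12-\zeta)$. It is the QRE for $\pi_{\sf ref}\propto\pi^\star e^{-\mathcal P\pi^\star/\beta}$.

**The Jacobian.** Identify vectors that are constant on each group with $\mathbb R^3$. On such vectors, $\mathcal PL_{\pi^\star}$ acts as $Q=AL_m$, and $L_{w(\theta^\star)}$ acts as
$$\bar L=\sum_{k\ne l}\ell_{kl}\,e_k(e_k-e_l)^\top,\qquad\ell_{kl}=\frac{(m_km_l)^\alpha}W\,N_k^{-\alpha}N_l^{1-\alpha}.$$
Derivatives of $w$ do not enter the Jacobian, because $g(\theta^\star)$ is a multiple of $\mathbf 1$ and every $L_w$ annihilates $\mathbf 1$. The Jacobian of (2) therefore acts on these vectors as
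$$I+\eta J+\eta^2\bar LQJ,\qquad J=\bar L(Q-\beta I).\tag{11}$$

**Its trace.** For both choices of sizes, $\ell_{kl}/\ell_{12}\to0$ as $N\to\infty$ whenever $(k,l)\ne(1,2)$. Hence $\bar L/\ell_{12}\to e_1(e_1-e_2)^\top$. Also,
$$(e_1-e_2)^\top Qe_1=\Big\langle\big(\tfrac12,\tfrac12,-1\big),\ \tfrac12\big(\tfrac12,-\zeta,\zeta-\tfrac12\big)\Big\rangle=\nu.$$
It follows that
$$\frac{\operatorname{tr}J}{\ell_{12}}\to\nu-\beta>0,\qquad\frac{\operatorname{tr}(\bar LQJ)}{\ell_{12}^2}\to\nu(\nu-\beta)>0.$$

Fix $N$ for which both traces are positive. For every $\eta>0$, the $3\times3$ matrix (11) has trace greater than $3$, so it has an eigenvalue with real part greater than $1$. The corresponding eigenvector lies in the range of $\bar L$, and is therefore tangent to $\Theta$. ∎

### B.3 The single-sample guarantee (Theorem 3)

Set
$$S=\frac{1+\log(1/\kappa)}{\beta\varepsilon},\qquad\ell=1+\log\frac S\kappa,\qquad M=20\ell\sqrt{\beta S},\qquad B=\frac{400MS}\kappa,$$
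$$T=\left\lceil\frac{16BM^2S}{\beta\varepsilon}\right\rceil,\qquad\eta=\frac ST.$$
Then $T=O(M^3S^2/(\kappa\beta\varepsilon))$, which has the stated order.

Let $T'$ be the first time at which $W_t>B$ or $\|D^{(t)}\|_\infty>M$, capped at $T$. For $t<T'$,
$$|z_t|\le2\eta W_tM\le1,\qquad b_t:=\eta\beta W_t\le1.\tag{12}$$
All one-step estimates below are on the event $t<T'$, and $\mathbb E_t$ conditions on the past. When $y=y'$ the step is zero and the estimates hold trivially.

#### B.3.1 Bounding the total weight

Let $R=8MS$, $f_y=e^{\theta_y}/(e^{\theta_y}+\kappa/R)$ and $\Psi=\sum_yf_y$. Then
$$W\le\Psi,\qquad\Psi_0\le R/\kappa,\qquad w_y(1-f_y)\le1/R.$$
As a function of $\theta_y$, we have $f_y'=f_y(1-f_y)$ and $|f_y''|\le f_y'$. So a step of size $|z|\le1$ changes $f_y$ by at most $(e^{|z|}-1)f_y'\le2|z|f_y'$. By (12),
$$\mathbb E_t\Psi_{t+1}-\Psi_t\le8\eta M\sum_yw_yf_y(1-f_y)\le\frac{8\eta M}R\Psi_t=\frac{\Psi_t}T.$$
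Thus $\mathbb E\Psi_{T'}\le eR/\kappa$, and Markov's inequality gives
$$\mathbb P[W_{T'}>B]\le8e/400<1/16.\tag{13}$$

#### B.3.2 Bounding the logits

Let $s=(\beta S)^{-1/2}\le1$ and $\Phi=B+\sum_y(\cosh(sD_y)-1)$. With $m=(D_y+D_{y'})/2$, step (5) replaces the pair $(D_y,D_{y'})$ by
$$(1-b_t)(D_y,D_{y'})+b_t\,(m+r_t/2,\ m-r_t/2).$$
Write $C=\cosh(sD_y)+\cosh(sD_{y'})$. By convexity and $|r_t|\le1$, the new value of $C$ is at most
$$(1-b_t)C+2b_t\cosh(sm)\cosh(s/2)\overset{\rm(i)}\le C\,(1+b_ts^2/4),$$
where (i) is by $2\cosh(sm)\le C$ and $\cosh(s/2)\le1+s^2/4$. Averaging over $y,y'$ and using $w_y\le1$ and $W_t\le B$,
$$\mathbb E_t\Phi_{t+1}-\Phi_t\le\frac{\eta\beta s^2}2\sum_yw_y\cosh(sD_y)\le\frac{\Phi_t}{2T}.$$
Since $\Phi_0=B$, we get $\mathbb E\Phi_{T'}\le2B$.

If $\|D\|_\infty>M$, then $\Phi\ge e^{sM}/2=e^{20\ell}/2$. Also $B\le8000\,\ell e^{2\ell}$ and $\ell\ge1$. Hence
$$\mathbb P\big[\|D^{(T')}\|_\infty>M\big]\le4Be^{-20\ell}<1/16.\tag{14}$$

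#### B.3.3 Bounding the KL divergence

Let $\delta\le\beta\varepsilon/4$ be the mass in the hypothesis, and let $p$ be $\pi^\star$ conditioned on $\{y:\pi_{\sf ref}(y)\ge\kappa\}$. Then $\|p-\pi^\star\|_1=2\delta$ and $\mathsf{KL}(p\|\pi^\star)=-\log(1-\delta)\le2\delta$. For $\pi=\pi_\theta$,
$$\begin{aligned}\langle\pi-p,g(\theta)\rangle&\overset{\rm(i)}=\langle\pi^\star-p,\mathcal P(\pi-\pi^\star)\rangle-\beta\big[\mathsf{KL}(\pi\|\pi^\star)+\mathsf{KL}(p\|\pi)-\mathsf{KL}(p\|\pi^\star)\big]\\&\overset{\rm(ii)}\le-\beta\,\mathsf{KL}(\pi\|\pi^\star)+\beta\varepsilon.\end{aligned}\tag{15}$$
Here (i) is by the QRE equation and $v^\top\mathcal Pv=0$ on $E$. For (ii), the first term is at most $2\delta$ because $|\mathcal P_{y,y'}-\frac12|\le\frac12$, and $\beta\,\mathsf{KL}(p\|\pi^\star)\le2\delta$.

Take $V=V_p$ from Lemma 2 with $a=1$. Then $V\ge0$ and
$$V(\theta^{(0)})\le\log(1/\kappa)+1=S\beta\varepsilon.$$
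Let $h_y=\pi_y+\kappa p_ye^{-\theta_y}$. The inequalities $\log(1+x)\le x$ and $e^z\le1+z+z^2$ for $|z|\le1$ give
$$V_{t+1}\le V_t+z_t\langle\nabla V,e_y-e_{y'}\rangle+z_t^2(h_y+h_{y'}).$$
Since $w_yh_y\le\pi_y+p_y$, (12) bounds the conditional expectation of the last term by $16\eta^2W_tM^2\le\eta\beta\varepsilon$. By Lemma 2, the middle term has conditional expectation $\eta\langle\pi^{(t)}-p,g(\theta^{(t)})\rangle$. Combining with (15),
$$\mathbb E_tV_{t+1}\le V_t-\eta\beta\,\mathsf{KL}(\pi^{(t)}\|\pi^\star)+2\eta\beta\varepsilon.$$
Sum over $t<T'$ and divide by $\eta\beta T=S\beta$ to obtain
$$\frac1T\,\mathbb E\sum_{t<T'}\mathsf{KL}(\pi^{(t)}\|\pi^\star)\le3\varepsilon.$$

By Markov's inequality, the event that $\hat t<T'$ and $\mathsf{KL}(\pi^{(\hat t)}\|\pi^\star)>24\varepsilon$ has probability at most $1/8$. By (13) and (14), $\mathbb P[T'<T]\le1/8$. A union bound completes the proof. ∎
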